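# Sharp Exponents for the Recoding of Wavelet Tree Bitstreams of Piecewise Smooth Images

Claude

*Autonomous unpublished manuscript*

Wavelet tree encoders reach $L_2$ distortion $R^{-1/2}$ with $R$ bits on piecewise smooth planar images. We determine, up to logarithmic factors, how far this can be improved when the uniformly quantized coefficients are kept but the lossless code and the decoder are arbitrary. The wavelets are continuous and compactly supported, with enough vanishing moments. For images with $C^\alpha$ pieces and edges, $\alpha>1$, the exponent $1/2$ cannot be improved if the quantization step does not depend on the image. If the encoder chooses among polynomially many steps, the best exponent is $(\alpha+1)/4$, which is below the Kolmogorov exponent $\alpha/2$. Curvature removes the obstruction. Consider $C^2$ images with a jump of fixed height across a convex curve whose curvature is bounded above and away from zero. For almost every height, the unmodified dyadic quantizer attains the Kolmogorov exponent $1$, uniformly over the class. No claim of computational efficiency is made.

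*Key Words:* compression; zerotrees; lower bounds; Kolmogorov entropy; lattice points.

## 1. INTRODUCTION

Cohen, Dahmen, Daubechies, and DeVore [5] constructed a wavelet tree encoder whose performance matches the Kolmogorov entropy of Besov balls. They observed that it falls short on piecewise smooth images, and concluded that such images call for algorithms of a different type. A transform coder has three parts, however: a quantizer, a lossless code, and a decoder. Practical coders rely heavily on context modeling in the second part and on postprocessing in the third. A count of significant coefficients does not limit what either can achieve. We ask which part of the loss is due to the quantizer itself.

### 1.1. Background and Motivation

Let $(\psi_\lambda)$ be an $L_2$-normalized wavelet basis on $\mathbb R^2$, as specified in Section 2, and let $a_\lambda(f)$ be the coefficients of $f$. With $q(t):=\operatorname{sgn}(t)\lfloor |t|\rfloor$ and a *step* $\eta>0$, put

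$$Q_\eta f:=\big(q(a_\lambda(f)/\eta)\big)_\lambda,\qquad T_\eta f:=\eta\sum_\lambda q(a_\lambda(f)/\eta)\,\psi_\lambda .$$

For the $L_2$ metric, the encoder $E_N$ of [5, Section 6] transmits $Q_{2^{-N}}f$, and its decoder returns $T_{2^{-N}}f$. The stream also has bits that do not affect this output, such as signs of coefficients quantized to zero. We discard those bits.

Fix $\alpha>1$, $A\ge1$, and an integer $\mu\ge1$. The class $\mathcal K^\alpha$ consists of the functions

$$f=u_0+\sum_{i=1}^{\mu}u_i\mathbf 1_{\Omega_i}.\tag{1.1}$$

Here each $u_i$ is supported in $[0,1]^2$, each $\Omega_i$ is $\{x_2<g_i(x_1)\}$ or $\{x_1<g_i(x_2)\}$, and all $u_i,g_i$ have Hölder norm $\|\cdot\|_{C^\alpha}\le A$. The boundaries of the $\Omega_i$ are the *edges*. A partition of unity puts the usual cartoon images in this form.

The Kolmogorov $\epsilon$-entropy of $\mathcal K^\alpha$ in $L_2$ has order $\epsilon^{-2/\alpha}$, so the optimal distortion with $R$ bits has order $R^{-\alpha/2}$. The encoder $E_N$ uses $O(2^N)$ bits for distortion $O(2^{-N/2})$, whatever the value of $\alpha$.

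### 1.2. The Entropy of the Quantized Data

A *rule with $S$ steps* is a map $f\mapsto\eta(f)>0$ on $\mathcal K^\alpha$ taking at most $S$ values. The *message* of $f$ is $(\eta(f),Q_{\eta(f)}f)$. The *rate* of the rule is the base two logarithm of the number of distinct messages. Up to one bit, this is the worst case length of the best lossless code for the messages.

A rule has *accuracy* $\epsilon$ if some function of the message is within $\epsilon$ of $f$ in $L_2$, for every $f\in\mathcal K^\alpha$. Let $R(\epsilon,S)$ be the least rate of a rule with $S$ steps and accuracy $\epsilon$. Define $R^{\rm lin}(\epsilon,S)\ge R(\epsilon,S)$ in the same way, but require the reconstruction to be $T_{\eta(f)}f$.

**THEOREM 1.1.** *There are positive constants $c,C,n_0$, depending only on $\alpha,A,\mu$ and the wavelets, such that the following hold for $0<\epsilon\le1/2$ and $S\ge1$.*

(i) *We have*
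$$R^{\rm lin}(\epsilon,S)\le C\Big(\epsilon^{-4/(\alpha+1)}+\epsilon^{-2}\,\frac{\log 2S}{S}\Big).$$

(ii) *Put $n:=\epsilon^{-2}/\big(\log(1/\epsilon)+(\log 2S)^\alpha\big)$, and suppose $n\ge n_0$. Then*
$$R(\epsilon,S)\ge c\,n^{2/(\alpha+1)}.$$
*If also $\alpha\le2$ or $S\le cn^{1/\alpha}$, then $R(\epsilon,S)\ge cn/S$.*

(iii) *For $R^{\rm lin}$, statement* (ii) *holds with $n:=\epsilon^{-2}$.*

The setting of [5] is $S=1$. There, every lossless code and every decoder need $c\epsilon^{-2}/\log(1/\epsilon)$ bits, so the tree code is within a logarithm of the best use of its quantizer.

For $\alpha=2$ and $S\approx\epsilon^{-\beta}$, the least rate is $\epsilon^{-\max(2-\beta,\,4/3)}$ up to logarithms. Thus each header bit spent on the step roughly halves the file, until the distortion reaches $R^{-3/4}$. No decoder improves on that exponent.

The lower bounds use straight edges. For $A\ge4$ and $J>0$, let $\mathcal C_J$ be the class of functions

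$$f=u+J\mathbf 1_B.$$

Here $u$ is supported in $[0,1]^2$ with $\|u\|_{C^2}\le A$, and $B\subset[1/8,7/8]^2$ is a convex body with $C^2$ boundary and curvature in $[1/A,A]$. Its Kolmogorov entropy has order $\epsilon^{-1}$. Put

$$R_N:=\log\#\{Q_{2^{-N}}f: f\in\mathcal C_J\},$$
$$\mathbf D_N:=\sup\{\|f-f'\|_{L_2}: f,f'\in\mathcal C_J,\ Q_{2^{-N}}f=Q_{2^{-N}}f'\}.$$

**THEOREM 1.2.** *The following hold for all large $N$, with constants depending on $A$, $J$, and the wavelets.*

(i) *For every $J>0$, we have $\mathbf D_N\asymp2^{-2N/3}$ and $R_N\ge c\,2^{2N/3}$.*

(ii) *For almost every $J>0$, we have $R_N\le CN^3\,2^{2N/3}$.*

In (ii) the height $J$ is fixed once. The bound then holds at every large $N$ and for all edges, including those placed adversarially relative to the grid. The output of the unmodified encoder $E_N$ therefore supports the following distortions on $\mathcal C_J$, where the second row holds for almost every $J$ and up to logarithms.

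| | Decoder of [5] | Best decoder |
|---|---|---|
| Tree code of [5] | $R^{-1/2}$ | $R^{-2/3}$ |
| Best lossless code | $R^{-3/4}$ | $R^{-1}$ |

The last entry is the Kolmogorov rate.

### 1.3. Organization of Material

Section 2 describes the coefficients of an edge. Sections 3 and 4 prove the lower and upper bounds of Theorem 1.1. Sections 5 and 6 prove Theorem 1.2, using a lattice point estimate given in the Appendix.

Nearly optimal rates for images with smooth edges are known for curvelets [2], bandelets [13], and surflets [3]. Closest to [5] is the coder of Wakin, Romberg, Choi, and Baraniuk [16], which adds geometric symbols to a zerotree. These methods change the representation or the quantizer. We know of no earlier sharp exponent for the plain quantizer with an arbitrary code and decoder.

Two ideas used below come from oversampled analog-to-digital conversion. One is reconstruction consistent with the quantized data, studied by Thao and Vetterli [15]. The other is that lossless coding of redundant quantized data changes the error–rate law, as shown by Cvetković and Vetterli [7] and Cvetković and Daubechies [6]; see also [1]. The exponent $2/3$ is van der Corput's exponent for lattice points near convex curves. That subject, and its connection with digitized pictures, is treated in [10].

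## 2. WAVELET COEFFICIENTS OF EDGES

We use the tensor product biorthogonal Riesz bases of [5, Section 2]. The generators $\phi,\psi,\tilde\phi,\tilde\psi$ are real, continuous, and supported in $[-\rho,\rho]$ for an integer $\rho$. We assume that $\int\tilde\phi\ne0$ and that $\tilde\psi$ annihilates polynomials of degree $<\alpha$. For Theorem 1.2, take $\alpha=2$.

An index is $\lambda=(j,k,v)$, with $j\ge0$, $k\in\mathbb Z^2$, and $v\in\{0,1\}^2$, where $v=0$ is allowed only for $j=0$. We write

$$a_\lambda(f)=2^j\int f(x)\,\tilde\psi^v(2^jx-k)\,dx,\qquad I_\lambda:=2^{-j}\big(k+[-\rho,\rho]^2\big).$$

The letters $c,C$ denote positive constants that may change from line to line. Put $\mathbb Z^*:=\mathbb Z\setminus\{0\}$. The function $q(\cdot/\eta)$ is nondecreasing and jumps exactly on $\eta\mathbb Z^*$.

For $f\in\mathcal K^\alpha$ we have

$$|a_\lambda(f)|\le C2^{-j},\qquad |a_\lambda(f)|\le C2^{-j(\alpha+1)}\ \text{ if $I_\lambda$ meets no edge}.\tag{2.1}$$

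At level $j$, there are $O(4^j)$ squares $I_\lambda$ that meet $[0,1]^2$, and $O(2^j)$ of these meet an edge. Hence, for $\eta\le1$,

$$\|f-T_\eta f\|_{L_2}^2\le C\sum_\lambda\min(a_\lambda(f)^2,\eta^2)\le C\eta.\tag{2.2}$$

We use the classical entropy bounds for a $C^\alpha$ ball on a $d$-dimensional cube. Its $\epsilon$-entropy is at most $C\epsilon^{-d/\alpha}$ in the uniform norm [12]. It is at least $c\epsilon^{-d/\alpha}$ in $L_2$, as one sees from sums of disjoint bumps supported in the cube; see [4].

For a unit vector $\omega$ and $v\ne0$, define the *profile*

$$\Phi^v(\omega,t):=\int_{x\cdot\omega<t}\tilde\psi^v(x)\,dx .$$

It is Lipschitz in $(\omega,t)$ and vanishes for $|t|\ge2\rho$. If $f=J\mathbf 1_{\{x\cdot\omega<z\}}$ on $I_\lambda$, then

$$a_\lambda(f)=2^{-j}J\,\Phi^v(\omega,2^jz-k\cdot\omega).\tag{2.3}$$

The next lemma shows that a moving edge carries some coefficient across a jump of the quantizer at a definite speed.

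**LEMMA 2.1.** *There is $c_0\in(0,1]$ with the following property. Fix $J>0$. For every small $\eta$ there is a level $j\ge1$, with $2^{-j}\asymp\eta$, such that for each $\omega$ there are $v\ne0$, $|t^*|\le2\rho$, and a choice of sign in $F=\pm\Phi^v(\omega,\cdot)$ satisfying $2^{-j}JF(t^*)\in\eta\mathbb Z^*$ and*

$$\begin{aligned}F(t)&\ge F(t^*)+c_0(t-t^*)&&\text{for } t^*\le t\le t^*+c_0,\\ F(t)&\le F(t^*)-c_0\min(t^*-t,1)&&\text{for } t\le t^*.\end{aligned}\tag{2.4}$$

*In particular, $F\ge c_0$ on $[t^*,t^*+c_0]$.*

*Proof.* The derivative $\partial_t\Phi^v(\omega,t)=\int\tilde\psi^v(t\omega+s\omega^\perp)\,ds$ is jointly continuous. Its Fourier transform in $t$ is $\xi\mapsto\widehat{\tilde\psi^v}(\xi\omega)$. Fix $\omega$, and take $v_i=1$ exactly when $\omega_i\ne0$. The transform is then a product of two entire functions, neither identically zero. So we can choose the sign to make $\max F>0$.

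By Sard's theorem, $F$ has a regular value $y\in(0,\max F)$. Let $t_0$ be the first point where $F=y$. Then $F'(t_0)>0$, and for some $r,c>0$,

$$F'>c\ \text{ on }[t_0-r,t_0+2r],\qquad F<F(t_0)-c\ \text{ on }(-\infty,t_0-r].$$

These inequalities persist for nearby directions. They imply (2.4) for every $t^*\in[t_0,t_0+r]$ if $c_0\le\min(c,r,1)$. A finite cover of the circle gives a uniform $c_0$.

On $[t_0,t_0+r]$ the function $F$ is positive and increases by at least $c_0^2$. If $j$ is chosen with $\eta\le2^{-j}Jc_0^2<2\eta$, this interval contains a suitable $t^*$. The last assertion follows by letting $t\to-\infty$ in (2.4). ∎

We also record an elementary estimate. Let $w$ be uniform on $[0,W]$ with $W\le1$, and let $0<e\le\eta/2$. Then

$$\mathbb P\big(\operatorname{dist}((1+w)z,\eta\mathbb Z^*)\le e\big)\le\begin{cases}0,&|z|<\eta/4,\\[2pt] \dfrac{2e}{\eta}+\dfrac{4e}{|z|W},&|z|\ge\eta/4.\end{cases}\tag{2.5}$$

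Indeed, $(1+w)z$ ranges over an interval of length $|z|W$, and at most $|z|W/\eta+2$ jumps lie within $e$ of that interval.

## 3. LOWER BOUNDS

Our test images have one edge. One portion of it forces the encoder to use a small step. Another portion produces many different messages at every small step.

### 3.1. The Test Images

Fix $\chi\in C_c^\infty((0,1)^2)$ equal to one on $[0.1,0.9]^2$. Fix a smooth $g_0$ with $\|g_0-1/2\|_{C^\alpha}\le1/8$ that equals $1/2$ on $[0.1,0.55]$ and is affine on $[0.6,0.9]$. Let its slope $\vartheta$ on the latter interval be a small positive rational multiple of $\sqrt2$. Put

$$X_1:=[0.2,0.3],\qquad X_2:=[0.4,0.5],\qquad X_3:=[0.7,0.8].$$

The test images are

$$f(x)=J_0\,\chi(x)\,(1+w(x_1))\,\mathbf 1\{x_2<(g_0+\beta+\gamma)(x_1)\}.\tag{3.1}$$

The functions $w\ge0$ and $\beta$ are supported in $X_1$, and $\gamma$ is supported in $X_2\cup X_3$. All three have $C^\alpha$ norm at most $1/16$. We fix $J_0>0$ small enough that these images lie in $\mathcal K^\alpha$.

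Fix $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $b=1$ on $[1/3,2/3]$. Let $b_U$ be $b$ transported affinely to an interval $U$. For nonoverlapping intervals $U_i$ of length $\ell\le1$,

$$\Big\|\sum_i h_ib_{U_i}\Big\|_{C^\alpha}\le C\ell^{-\alpha}\max_i|h_i|.\tag{3.2}$$

Throughout this section, fix a rule with accuracy $\epsilon$ and step set $\mathcal S$, where $\#\mathcal S\le S$.

### 3.2. Forcing a Small Step

**LEMMA 3.1.** *Let $n\ge n_0$ be as in Theorem* 1.1(ii), *or as in* (iii) *if the reconstruction is $T_{\eta(f)}f$. There is a constant $C_1$ such that, for each $\gamma$, some choice of $w$ and $\beta$ in* (3.1) *gives $\eta(f)\le\eta_*:=C_1/n$.*

*Proof for an arbitrary decoder.* Put $m:=\lceil\log2S\rceil$ and $h:=20000\,\epsilon^2/J_0^2$. Divide $X_1$ into $m$ equal intervals $U_i$, and call the middle third of $U_i$ its *plateau*. Take

$$w=\sum_{i=1}^m w_ib_{U_i},\qquad 0\le w_i\le W:=cm^{-\alpha}.$$

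Divide the middle ninth of each $U_i$ into $p$ equal intervals, where the constant $p$ is chosen below. This gives $P:=pm$ intervals $V_l$ of length $1/(90P)$. For $\sigma\in\{0,1\}^P$, let $f_\sigma$ be the image with $\beta=h\sum_l\sigma_lb_{V_l}$. Since $hm^\alpha\le C/n$, these images are admissible by (3.2) if $n_0$ is large.

Moving the edge by at most $h$ changes each coefficient by at most $C_2h$. We take $C_1\ge1$ large enough that $C_2h<\eta_*/2$.

*Choice of the $w_i$.* Let $\mathcal F$ be the finite set of values $\Phi^v(e_2,l)$ with $v\ne0$ and $l\in\mathbb Z$. Given $\eta>\eta_*$, call plateau $i$ *bad* if

$$\operatorname{dist}\big(2^{-j}J_0(1+w_i)z,\ \eta\mathbb Z^*\big)\le C_2h\quad\text{for some } j\ge0,\ z\in\mathcal F.$$

Choose the $w_i$ independently and uniformly. In (2.5), only $O(\log(1/\epsilon))$ levels contribute, and the second terms form a geometric series. Hence

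$$\mathbb P(i\text{ is bad})\le\frac{Ch}{\eta}\Big(\log\frac1\epsilon+\frac1W\Big)\le\frac{C}{n\eta}\le\frac1{16}$$

for large $C_1$. The probability that at least half the plateaus are bad is at most $2^m16^{-m/2}\le1/(2S)$. We can therefore fix the $w_i$ so that fewer than half the plateaus are bad for every $\eta\in\mathcal S$ with $\eta>\eta_*$.

*Counting messages.* Fix such an $\eta$. A coefficient can depend on $\sigma$ only if $I_\lambda$ meets one of the rectangles $V_l\times[1/2,1/2+h]$. There are two kinds of such indices.

If the horizontal projection of $I_\lambda$ is not inside a plateau, then $2^j\le Cm$. There are at most $C_3m$ such indices, with $C_3$ independent of $p$. Each has at most two quantized values.

If the projection is inside plateau $i$, then (2.3) gives $a_\lambda(f_0)=2^{-j}J_0(1+w_i)z$ with $z\in\mathcal F$. The quantized value is independent of $\sigma$ unless plateau $i$ is bad. In that case it depends only on the $p$ bits belonging to that plateau.

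Suppose now that $\eta(f_\sigma)>\eta_*$ for all $\sigma$. The number of messages of the $f_\sigma$ is then at most

$$S\,2^{C_3m}\,2^{P/2}\le2^{0.6P},$$

provided $p\ge10(C_3+1)$. So some message is shared by at least $2^{0.4P}$ patterns. A Hamming ball of radius $P/16$ has at most $2^{0.34P}$ points. Two of these patterns therefore differ in more than $P/16$ places, and

$$\|f_\sigma-f_{\sigma'}\|_{L_2}^2\ge J_0^2\,h\cdot\frac P{16}\cdot\frac1{270P}>4\epsilon^2.$$

This contradicts accuracy $\epsilon$.

*Proof for the reconstruction $T_\eta f$.* Since $\vartheta$ is badly approximable,

$$\text{any $L$ consecutive multiples of $\vartheta$ leave no gap longer than $C/L$ modulo one.}\tag{3.3}$$

Apply this to the straight edge above $[0.6,0.7]$. By (2.3) and the last assertion of Lemma 2.1, every sufficiently large level $j$ has at least $c2^j$ coefficients of modulus at least $c2^{-j}$. By (2.1), they are all quantized to zero when $C2^{-j}<\eta$. Thus $\|f-T_\eta f\|_{L_2}^2\ge c\min(\eta,1)$, and $\eta(f)\le C\epsilon^2$ for every test image. ∎

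### 3.3. Proof of Theorem 1.1(ii) and (iii)

Call a family $(\gamma_\sigma)_{\sigma\in\{0,1\}^r}$ *visible* if, for every $\eta\in\mathcal S$ with $\eta\le\eta_*$, images (3.1) with different $\sigma$ have different $Q_\eta f$, whatever their $w$ and $\beta$. By Lemma 3.1, a visible family produces $2^r$ distinct messages, so the rate is at least $r$. We construct two such families.

*A slanted edge.* Divide $X_3$ into $r:=\lfloor c_1n^{2/(\alpha+1)}\rfloor$ intervals $U_i$ of equal length $\ell$. Put $\gamma_\sigma:=h\sum_i\sigma_ib_{U_i}$, where now $h=c\ell^\alpha$ is the height permitted by (3.2).

Let $\omega:=(-\vartheta,1)/\sqrt{1+\vartheta^2}$. Above the middle third of $U_i$, the edge is the line $x\cdot\omega=z+\sigma_ih\omega_2$, for a fixed $z$. Given $\eta\le\eta_*$, take $j,v,t^*$ from Lemma 2.1. Then $2^j\ge cn$.

For at least $c2^j\ell$ consecutive values of $k_1$, the horizontal projection of $I_{(j,k,v)}$ lies in this middle third. By (3.3), the corresponding numbers $k\cdot\omega$, with $k_2\in\mathbb Z$, leave no gap longer than $C/(2^j\ell)$. If $c_1$ is small and $n_0$ is large, then

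$$\frac{C}{2^j\ell}<\delta:=\min(c_0,\,2^jh\omega_2),$$

because both $n\ell$ and $n^2\ell^{\alpha+1}$ are large. Hence one of these $k$ satisfies

$$t^*<2^j(z+h\omega_2)-k\cdot\omega<t^*+\delta .$$

It also satisfies $2^jz-k\cdot\omega<t^*$. By (2.3) and (2.4), the two values of $\sigma_i$ put this coefficient strictly on opposite sides of a jump. The family is visible, which gives the bound $cn^{2/(\alpha+1)}$.

*A horizontal edge for each step.* Suppose $S\le cn^{1/\alpha}$. Divide $X_2$ into $S$ equal intervals, and assign a separate one, $U_\eta$, to each $\eta\in\mathcal S$ with $\eta\le\eta_*$. For this $\eta$, take $j,v,t^*$ from Lemma 2.1 with $\omega=e_2$, and include the term $2^{-j}t^*b_{U_\eta}$ in $\gamma_\sigma$. By (3.2), the sum of these terms has norm at most $C\eta_*S^\alpha\le1/32$.

Divide the middle third of each $U_\eta$ into $r:=\lfloor c_2n/S\rfloor$ equal intervals $V_{\eta,l}$. For small $c_2$, the middle third of each $V_{\eta,l}$ contains the projection of some $I_{(j,k,v)}$ with $k_2=2^{j-1}$. Complete $\gamma_\sigma$ by adding

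$$\zeta\sum_{\eta,l}(-1)^{\sigma_l}b_{V_{\eta,l}}.$$

Choose $\zeta>0$ so small that this sum has norm at most $1/32$, and that $2^j\zeta\le c_0$ at each of the finitely many levels used. The selected coefficient is

$$2^{-j}J_0\,\Phi^v\big(e_2,\ t^*+(-1)^{\sigma_l}2^j\zeta\big).$$

Its quantized value determines $\sigma_l$. This family is also visible, which gives the bound $cn/S$.

Finally, if $\alpha\le2$ and $S>cn^{1/\alpha}$, then $n/S\le Cn^{1/2}\le Cn^{2/(\alpha+1)}$, and the first family suffices. ∎

## 4. AN ENCODER WITH A CHOICE OF STEP

We first locate an image in a small cell. We then pay only for the jumps of the quantizer that remain undecided within that cell.

**LEMMA 4.1.** *Let $n\ge2$ and $M:=n^{2/(\alpha+1)}$. The class $\mathcal K^\alpha$ can be partitioned into at most $2^{CM}$ cells. Each cell has an index set $\Lambda$ with the following properties.*

(a) *Apart from at most $CM$ indices with $2^j\le CM^{1/2}$, the set $\Lambda$ has at most $C2^j$ indices at level $j$, and none with $2^j>Cn$.*

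(b) *For $\lambda\notin\Lambda$, we have $|a_\lambda(f)|<1/(2n)$ throughout the cell.*

(c) *For $\lambda\in\Lambda$, the values $a_\lambda(f)$ on the cell lie in a closed interval $E_\lambda\subset[-C2^{-j},C2^{-j}]$, and*

$$|E_\lambda|\le C\Big(\frac{M^{1/2}2^{-j}}n+\frac M{n^2}\Big),\qquad \sum_{\lambda\in\Lambda}n|E_\lambda|\le CM.\tag{4.1}$$

*Proof.* Put $\xi:=M^{-\alpha/2}=M^{1/2}/n$, and choose a representation (1.1) for each image. Form cells within which the edges have the same orientations, the $u_i$ differ uniformly by at most $\xi$, and the $g_i$ differ by at most $\xi^2$ on $[-2\rho,1+2\rho]$. The entropy bounds of Section 2 allow this with $2^{CM}$ cells.

Fix an image in a cell. Among the indices for which $I_\lambda$ meets $[0,1]^2$, put into $\Lambda$ all those with $2^j\le CM^{1/2}$. Also include those with $2^j\le Cn$ for which $I_\lambda$ is within $\xi^2$ of an edge of this image. Since $\xi^2\le1/n$, property (a) holds. Property (b) follows from (2.1).

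Within a cell, changing the $u_i$ alters a coefficient by at most $C\xi2^{-j}$, and changing the $g_i$ alters it by at most $C\xi^2$. This is the first bound in (4.1). Summing it with the help of (a) gives

$$\sum_{\Lambda}n|E_\lambda|\le CM^{1/2}\big(M^{1/2}+\log n\big)+C\frac Mn(M+n)\le CM.\qquad∎$$

Put $\kappa_\lambda(\eta):=\#(E_\lambda\cap\eta\mathbb Z^*)$. A coefficient in $\Lambda$ has at most $1+\kappa_\lambda\le2^{\kappa_\lambda}$ quantized values on the cell. Therefore, for $\eta\ge1/(2n)$,

$$\log\#Q_\eta(\text{cell})\le\sum_{\lambda\in\Lambda}\kappa_\lambda(\eta),\qquad \kappa_\lambda(\eta)\le1+2n|E_\lambda|.\tag{4.2}$$

*Proof of Theorem* 1.1(i). Take $n=C\epsilon^{-2}$ and the steps

$$\eta_s:=\frac1{n(1+s/S)},\qquad s=0,\dots,S-1.$$

By (2.2), each of them gives accuracy $\epsilon$ with the reconstruction $T_{\eta_s}f$.

For an integer $l\ge1$, the points $l\eta_s$ lie in $[l/(2n),l/n]$ and are separated by at least $l/(4nS)$. The number of them in $E_\lambda$ is at most

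$$1+\frac{4nS}{l}\,\big|E_\lambda\cap[l/(2n),l/n]\big|,$$

and it is zero unless $l\le Cn2^{-j}$. Sum over $l$, using $\sum_{y\le l\le2y}1/l\le2$ for $y>0$, and treat negative $l$ in the same way. Together with (4.2), this yields

$$\frac1S\sum_s\kappa_\lambda(\eta_s)\le C\min\Big(1,\frac{n2^{-j}}S\Big)+Cn|E_\lambda|.$$

By Lemma 4.1, the sum of the right side over $\Lambda$ is at most

$$CM+C\sum_{2^j\le Cn}\min(2^j,n/S)\le C\Big(M+\frac{n\log2S}{S}\Big).$$

Assign to each cell a step that minimizes $\sum_\lambda\kappa_\lambda(\eta_s)$. The result follows from (4.2) and the number of cells. ∎

## 5. RECOVERY OF CURVED EDGES

We recall some facts about the bodies $B$ in the definition of $\mathcal C_J$; see [14]. As a function of the angle, the support function $h_B$ satisfies $h_B+h_B''\in[1/A,A]$. At every boundary point, $B$ contains a tangent disk of radius $1/A$. The signed distance to $\partial B$, taken positive inside, is

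$$d_B(x)=\min_{|\nu|=1}\big(h_B(\nu)-x\cdot\nu\big).\tag{5.1}$$

If $\nu$ attains this minimum, then $x+d_B(x)\nu$ is a boundary point with outer normal $\nu$.

Let $f=u+J\mathbf 1_B$ and $j\ge1$. Let $y\in\partial B$ have outer normal $\nu$, with $|2^jy-k|\le3\rho$. Replacing $B$ by its tangent half-plane at $y$ changes a subset of $I_\lambda$ of area $O(2^{-3j})$. So (2.3) gives

$$2^ja_\lambda(f)=J\,\Phi^v\big(\nu,(2^jy-k)\cdot\nu\big)+O(2^{-j}).\tag{5.2}$$

In particular, if $x=2^{-j}k$ and $\nu$ attains the minimum in (5.1), then

$$2^ja_\lambda(f)=J\,\Phi^v\big(\nu,2^jd_B(x)\big)+O(2^{-j}).\tag{5.3}$$

This last formula holds for every $k$. Indeed, when $2^j|d_B(x)|>2\rho$, the profile vanishes and $I_\lambda$ misses the edge.

**PROPOSITION 5.1.** *If $f,f'\in\mathcal C_J$ and $Q_\eta f=Q_\eta f'$ with $\eta$ small, then $\|f-f'\|_{L_2}\le C\eta^{2/3}$.*

*Proof.* Write $f'=u'+J\mathbf 1_{B'}$ and $\Delta:=h_B-h_{B'}$. Every coefficient of $f-f'$ has modulus at most $2\eta$.

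*Step 1: a uniform bound.* Let $x$ be at distance at least $r$ from both edges, where $r\le1$. Split the wavelet series of $f-f'$ at a level with $2^{-j}$ a small fixed multiple of $r$. Use the bound $2\eta$ on the coarse coefficients and the bound $C2^{-3j}$ on the fine ones. The series converges uniformly near $x$, and

$$|f(x)-f'(x)|\le C(\eta/r+r^2).$$

Take $r=C_*\eta$ with $C_*$ large. Suppose some $y\in\partial B$, with normal $\nu$, were at distance at least $2r$ from $\partial B'$. The estimate would apply at both points $y\pm r\nu$. But the values of $f-f'$ at these points differ by $J+O(r)$, a contradiction. By symmetry, each boundary is within $2r$ of the other. Thus

$$\|\Delta\|_\infty\le C\eta.\tag{5.4}$$

*Step 2: a gap between the edges gives a rectangle without grid points.* Take $j$ from Lemma 2.1, and put $\tau:=2^{-j}\asymp\eta$. Let $\eta^{4/3}\le\delta\le c_0\tau$, and suppose $\Delta(\omega)\ge\delta$. Take $v,t^*$ for this direction, and let $y\in\partial B$ have normal $\omega$. Consider the rectangle of points

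$$x=y-d\omega+s\omega^\perp,\qquad \frac\delta2\le d-\tau t^*\le\frac{3\delta}4,\qquad As^2\le\frac\delta4.\tag{5.5}$$

The inscribed disk and (5.1) give $d-As^2\le d_B(x)\le d$ and $d_{B'}(x)\le d-\delta$. Hence

$$\frac\delta4\le d_B(x)-\tau t^*\le\frac{3\delta}4,\qquad d_{B'}(x)-\tau t^*\le-\frac\delta4.\tag{5.6}$$

Let $\nu$ attain the minimum in (5.1) for either body. By (5.4), $h_B(\nu)-x\cdot\nu\le C\eta$. The inscribed disk gives $h_B(\nu)\ge y\cdot\nu+|\nu-\omega|^2/(2A)$. Therefore

$$\frac{|\nu-\omega|^2}{2A}\le C\eta+|s|\,|\nu-\omega|,$$

and so $|\nu-\omega|\le C\eta^{1/2}$.

Suppose the rectangle contains a point $x=\tau k$. In (5.3), for both images, we may replace $\nu$ by $\omega$ with error $O(\eta^{1/2})$. By (2.4) and (5.6), the two main terms then lie on opposite sides of a point of $\tau^{-1}\eta\mathbb Z^*$. Each is at distance at least $c\delta/\tau\ge c\eta^{1/3}$ from that point, which exceeds the error. The quantized coefficients differ, contrary to assumption. So the rectangle misses $\tau\mathbb Z^2$.

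*Step 3: such rectangles have few directions.* Khinchin's flatness theorem [11] states that, on a planar convex body missing $\mathbb Z^2$, some linear form $x\mapsto z\cdot x$ with $z\in\mathbb Z^2\setminus\{0\}$ has oscillation bounded by an absolute constant; see [9] for the sharp constant. Applied to (5.5), it gives a $z$ with

$$\delta^{1/2}|z\cdot\omega^\perp|+\delta\,|z\cdot\omega|\le C\eta.$$

Thus $|z|\le C\eta/\delta$. For a given $z$, the direction $\omega$ lies in a set of measure at most $C\eta/(\delta^{1/2}|z|)$. Summing over $z$, and also interchanging $B$ and $B'$, we get

$$\operatorname{meas}\{\omega:|\Delta(\omega)|\ge\delta\}\le C\eta^2\delta^{-3/2}.$$

By monotonicity and (5.4), this extends to all $\delta\ge\eta^{4/3}$. Integration in $\delta$ yields $\int|\Delta|\le C\eta^{4/3}$.

Every point of $B\setminus B'$ has the form $y'+t\omega$, where $y'\in\partial B'$ has normal $\omega$ and $0<t\le\Delta(\omega)$. This parametrization has bounded Jacobian. The same holds for $B'\setminus B$, so

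$$\|\mathbf 1_B-\mathbf 1_{B'}\|_{L_2}^2\le C\int|\Delta|\le C\eta^{4/3}.\tag{5.7}$$

*Step 4: the smooth parts.* The coefficients of $f-f'$ with $2^j\le\eta^{-1/3}$ have $\ell_2$ norm at most $C\eta^{2/3}$. By (5.7), the same is true for $u-u'$. By (2.1), the remaining coefficients of $u-u'$ also have $\ell_2$ norm at most $C\eta^{2/3}$. Together with (5.7), this proves the proposition. ∎

*Proof of Theorem* 1.2(i). Put $n=2^N$. Proposition 5.1 gives $\mathbf D_N\le Cn^{-2/3}$. The sets of images with a common quantization cover $\mathcal C_J$, so the entropy lower bound gives $R_N\ge cn^{2/3}$.

For the lower bound on $\mathbf D_N$, fix a disk $B$, and let $u$ vary with support in a fixed square interior to $B$. Only $O(4^j)$ quantized coefficients at each level with $2^j\le Cn^{1/3}$ can vary. Each of them takes at most $2+Cn2^{-3j}$ values. The logarithm of the number of quantizations is therefore at most

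$$C\sum_{2^j\le Cn^{1/3}}4^j\log(2+Cn2^{-3j})\le Cn^{2/3}.$$

This subclass has $\epsilon$-entropy at least $c/\epsilon$, so $\mathbf D_N\ge cn^{-2/3}$. ∎

## 6. THE NUMBER OF MESSAGES FOR CURVED EDGES

The averaging in Section 4 selects a different step for each cell. A fixed step must serve exponentially many cells at once. We therefore need a bound, valid for every curved edge, on the number of coefficients near a jump. It comes from the following lemma, which is proved in the Appendix.

**LEMMA 6.1.** *Let $D$ be a positive integer, and let $m\ge D^2$. Let $G$ be a $C^2$ function on an interval, with $|G'|\le2$ and $|G''|\asymp1/m$. Take any $Z$ squares of the grid of side $1/D$ in $\mathbb R\times(\mathbb R/\mathbb Z)$. The number of integers $l$ for which $(G'(l),\,G(l)\bmod1)$ lies in one of these squares is at most*

$$C\big(mZD^{-2}+\sqrt{mZ}\,\big).$$

*The constant depends only on the constants in $|G''|\asymp1/m$.*

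*Proof of Theorem* 1.2(ii). It suffices to consider $J$ in an interval $[J_1,2J_1]$ with $J_1>0$. By a partition of unity, all these classes $\mathcal C_J$ lie in one class $\mathcal K^2$ with larger $A$ and $\mu$. Apply Lemma 4.1 with $n=2^N$, so that $M=n^{2/3}$. Put $\eta=1/n$ and $D=\lfloor n^{1/3}\rfloor$.

Fix a cell that meets $\mathcal C_J$, and an image $f=u+J\mathbf 1_B$ in the intersection. By Lemma 4.1 and (4.2), the levels with $2^j<n^{2/3}$ contribute at most $Cn^{2/3}$ to $\sum_\lambda\kappa_\lambda(\eta)$.

Now fix a level with $m:=2^j\in[n^{2/3},Cn]$. There $|E_\lambda|\le Cn^{-4/3}$. So $\kappa_\lambda\le1$, and $\kappa_\lambda=1$ requires

$$\operatorname{dist}(a_\lambda(f),\eta\mathbb Z^*)\le Cn^{-4/3}.\tag{6.1}$$

Coefficients away from $\partial B$ are $O(m^{-3})$, so (6.1) forces $I_\lambda$ to meet $\partial B$.

Divide $\partial B$ into the four arcs on which the normal is within $\pi/4$ of a coordinate direction. We treat the upper arc and one type $v$. The other eleven cases are the same after a rotation of coordinates.

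Extend the arc to the part of the upper boundary that is a graph $x_2=g(x_1)$ with $|g'|\le2$. Put $G(x):=mg(x/m)$, which satisfies the hypotheses of Lemma 6.1. If $I_\lambda$ meets the original arc and $N$ is large, then $k_1$ is in the domain of $G$, and

$$(s,t):=\big(G'(k_1),\,G(k_1)-k_2\big)\in\Pi:=[-2,2]\times[-3\rho,3\rho].$$

By (5.2), we have $ma_\lambda(f)=J\Psi(s,t)+O(1/m)$, where

$$\Psi(s,t):=\Phi^v\Big(\frac{(-s,1)}{\sqrt{1+s^2}},\ \frac t{\sqrt{1+s^2}}\Big).$$

This function is Lipschitz on bounded sets and does not depend on $f$.

Since $mn^{-4/3}+1/m\le C/D$, condition (6.1) places $(s,t)$ in a grid square of side $1/D$ whose center $z$ satisfies

$$\operatorname{dist}\Big(J\Psi(z),\ \frac mn\mathbb Z^*\Big)\le\frac CD.\tag{6.2}$$

Let $Z(J)$ be the number of such squares that meet $\Pi$. This number depends neither on the cell nor on the edge.

For each center $z$, the set of $J\in[J_1,2J_1]$ satisfying (6.2) has measure at most $Cn/(mD)$. This is trivial if $C/D>m/(2n)$, and otherwise follows from (2.5) with $W=1$. There are $O(D^2)$ centers. Hence

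$$Y(J):=\frac{mZ(J)}{nD}\qquad\text{satisfies}\qquad\int_{J_1}^{2J_1}Y(J)\,dJ\le C.$$

Reduce the squares modulo one in $t$, and apply Lemma 6.1. Each $k_1$ corresponds to a bounded number of values of $k_2$. So the number of indices under consideration that satisfy (6.1) is at most

$$C\big(nY/D+\sqrt{nDY}\,\big)\le Cn^{2/3}\big(1+Y(J)\big).$$

Let $Y_N(J)$ be the sum of $1+Y(J)$ over the twelve cases and the $O(N)$ levels. By (4.2) and the number of cells,

$$R_N\le Cn^{2/3}\,Y_N(J),\qquad\int_{J_1}^{2J_1}Y_N(J)\,dJ\le CN.$$

The series $\sum_NN^{-3}Y_N$ is integrable, hence finite almost everywhere. Wherever it is finite, $Y_N(J)=O(N^3)$. ∎

## 7. DISCUSSION AND CONCLUSION

The closing remarks of [5] predict that optimal coding of piecewise smooth images requires a different kind of algorithm. Theorem 1.1 proves this for the full class $\mathcal K^\alpha$. No context model or decoder brings uniform wavelet quantization to the Kolmogorov exponent, even with a polynomial choice of steps. Theorem 1.2 shows that the conclusion depends on the class. For curved edges of almost any fixed height, the quantizer of [5] is already optimal up to logarithms, and the loss lies in its code and decoder.

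Some restriction on $S$ is necessary in the first of these statements. A header of $C\epsilon^{-2/\alpha}$ bits could describe the image by itself. This is the scale of $\log S$ at which Theorem 1.1(ii) ceases to apply.

Several limitations remain. The upper bounds count messages and do not provide fast or progressive algorithms. The lower bounds concern one step common to all levels, and decoders that see only the step and the quantized values. Logarithmic gaps remain in both theorems, and the intermediate range of $S$ is fully settled only for $\alpha\le2$. We have not identified the exceptional heights in Theorem 1.2(ii), nor shown that any exist.

## APPENDIX

### A. Lattice Points in a Union of Squares

Write $e(t):=e^{2\pi it}$. We use two classical estimates for sums over the integers in an interval of length $L$ [8, Theorems 2.1 and 2.2].

- *Kusmin–Landau.* If $F'$ is monotone and stays at distance at least $\theta>0$ from $\mathbb Z$, then $|\sum e(F(l))|\le C/\theta$.
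- *Van der Corput.* If $|F''|\asymp\kappa\le1$, then $|\sum e(F(l))|\le C(L\kappa^{1/2}+\kappa^{-1/2})$.

*Proof of Lemma* 6.1. We take the grid squares to be half open. For $|i|\le2D$, let $U_i$ be the interval on which $G'\in[i/D,(i+1)/D)$. It has length at most $Cm/D$. Put

$$S_i(h):=\sum_{l\in U_i\cap\mathbb Z}e(hG(l)).$$

We claim that

$$\sum_i|S_i(h)|^2\le Cm,\qquad1\le h<D.\tag{A.1}$$

Let $r_i$ be $D$ times the distance from $[i/D,(i+1)/D]$ to $h^{-1}\mathbb Z$. For each integer $r\ge0$, at most $Ch$ indices satisfy $r\le r_i<r+1$. If $r_i<1$, van der Corput's estimate gives $|S_i(h)|\le C\sqrt{m/h}$. If $r_i\ge1$, the Kusmin–Landau estimate gives $|S_i(h)|\le CD/(hr_i)$. Since $D^2\le m$,

$$\sum_i|S_i(h)|^2\le Ch\cdot\frac mh+Ch\sum_{r\ge1}\frac{D^2}{h^2r^2}\le Cm,$$

which is (A.1).

Let $\mathcal P_i\subset\mathbb R/\mathbb Z$ be the set of second coordinates of the centers of the chosen squares in column $i$. Put $P_i(h):=\sum_{t\in\mathcal P_i}e(-ht)$. The discrete Parseval identity gives

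$$\sum_i\sum_{h=0}^{D-1}|P_i(h)|^2=DZ.\tag{A.2}$$

The Fejér kernel $\sum_{|h|<D}(1-|h|/D)\,e(ht)$ is nonnegative, and it is at least $4D/\pi^2$ for $|t|\le1/(2D)$. Use its translates to majorize the chosen squares in each column. The number to be estimated is then at most

$$\frac CD\sum_iS_i(0)\,\#\mathcal P_i+\frac CD\sum_i\sum_{h=1}^{D-1}|S_i(h)|\,|P_i(h)|.$$

The first term is at most $CmZ/D^2$. By the Cauchy–Schwarz inequality, (A.1), and (A.2), the second is at most $CD^{-1}\sqrt{Dm}\,\sqrt{DZ}=C\sqrt{mZ}$. ∎
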